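# A logarithmic barrier for smoothing parameter selection in log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G05; secondary 62M15, 60G55.

Key words and phrases: bandwidth selection, Cox process, cross-validation, extrapolation, logarithmic integral, minimax lower bound.

## Summary

Diggle and Marron showed that cross-validation in density estimation and the Cox process method in intensity estimation choose the same bandwidth. They proposed letting the mean intensity μ grow on a fixed interval, and asked for an intensity version of the theory of noise in bandwidth selection.

This paper gives such a theory for log Gaussian Cox processes on the line. The spectral density is assumed to lie within constant factors of a known, regularly decreasing function with slightly more than four moments. The optimal bandwidth for a smooth density can be estimated with relative error $n^{-1/2}$. In contrast, no selector estimates the optimal Cox process bandwidth, uniformly over such a class, with relative error of smaller order than $(\log\log\mu/\log\mu)^{1/2}$. We find the exact minimax order, which is given by a truncation of Krein's logarithmic integral. In particular, a consistent selector exists for the class if and only if the intensity is perfectly predictable from its past. For the squared exponential covariance we also find the best local constant.

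Section 1 describes the model, and Section 2 gives the main result. Section 3 treats particular covariances. Section 4 shows that cross-validation, with a Lipschitz or uniform kernel, is inconsistent for this bandwidth even when a consistent selector exists.

## 1. The Model

Let $Z$ be a stationary Gaussian process with mean zero and covariance $C(u)=\int e^{i\omega u}s(\omega)\,d\omega$, and put $\gamma_j=\int\omega^js(\omega)\,d\omega$. The data $X_1,\dots,X_n$ are the points, in a fixed interval $[-\tau,\tau]$, of a Cox process with intensity
$$\Lambda(x)=\mu\exp\{Z(x)-\gamma_0/2\}.$$
See Møller, Syversveen and Waagepetersen (1998) for this model. Here $E[\Lambda(x)\Lambda(x+u)]=\mu^2\nu_0(u)$ with $\nu_0=e^{C}$. Thus $\mu\to\infty$ is the limit proposed in Section 3 of Diggle and Marron (1987).

Let $\delta$ be a bounded symmetric probability density supported on $[-1,1]$. Write $\delta_t=t^{-1}\delta(\cdot/t)$, $R=\int\delta^2$ and $v=\int u^2\delta(u)\,du$. Away from the boundary, the estimator $\hat\lambda_t(x)=\sum_i\delta_t(x-X_i)$ has mean squared error given by Lemma 3.2 of that paper:
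$$\mu^{-2}MSE(t)=\frac{R}{\mu t}+b^2(t),\qquad b^2(t)=\int(\delta*\delta-2\delta)(u)\{\nu_0(tu)-\nu_0(0)\}\,du. \tag{1.1}$$
Let $t_\mu$ be a minimizer over $0<t\le\tau$. This is the bandwidth which the method of Diggle (1985) is designed to estimate.

The spectral density is unknown, but belongs to
$$\mathcal S=\{s \text{ even}:\ B^{-1}s_0\le s\le Bs_0\},$$
where $B>1$ and $s_0$ are given. Put $Q(\omega)=\log\{s_0(0)/s_0(\omega)\}$, allowing the value $+\infty$. We use the following assumptions.

- **(S1)** $s_0$ is even, bounded, integrable and nonincreasing on $[0,\infty)$, with $s_0(2)>0$.
- **(S2)** $\int|\omega|^{4+\varepsilon}s_0<\infty$ for some $\varepsilon\in(0,1]$.
- **(S3)** $Q(\omega)/\sqrt\omega$ is monotone for large $\omega$.

The condition $s_0(2)>0$ only fixes the unit of length. Below, $c$ and $C$ denote positive constants which may depend on $s_0,B,\tau$ and $\delta$, and $\mu$ is taken sufficiently large.

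**Lemma 1.1:** *Under (S1) and (S2), $\log(t_\mu/t^*)=O(\mu^{-\varepsilon/10})$ uniformly over $\mathcal S$, where*
$$t^*=\left\{\frac{R}{v^2\mu\,e^{\gamma_0}(\gamma_4+3\gamma_2^2)}\right\}^{1/5}. \tag{1.2}$$

The proof is in the appendix. The difficulty of selecting $t_\mu$ is measured by
$$\mathcal R_\mu=\inf_{\hat t}\ \sup_{s\in\mathcal S}\ E\min\{1,\log^2(\hat t/t_\mu)\}.$$
The infimum is over all selectors, including those which use the value of $\mu$.

The corresponding problem for densities is well understood. The minimizer of mean integrated squared error can be estimated with relative error $n^{-1/2}$ when the density is smooth enough. See Hall and Marron (1991) for the lower bound, Hall, Sheather, Jones and Marron (1991) for a selector, and Fan and Marron (1992) for the best constant. For point processes, Brooks and Marron (1991) study cross-validation with a nonrandom intensity, and van Lieshout (2020) studies superpositions of independent replicates. In neither setting must an average over the law of $\Lambda$ be learned from one realization.

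## 2. The Best Possible Rate

For $L>0$ define
$$h(\omega)=\frac{L}{\log(e+L/\omega)},\qquad J(L)=1+\int_1^\infty\frac{\min\{Q(\omega),h(\omega)\}}{\omega^2}\,d\omega,$$
and put $J_\mu=J(\log\mu)$.

**Theorem 2.1:** *Under (S1)–(S3),*
$$c/J_\mu\ \le\ \mathcal R_\mu\ \le\ C/J_\mu .$$
*The lower bound does not need (S3), and remains true if the marginal distribution of $\Lambda(x)$ is known. The upper bound is attained by a selector which uses $s_0$ but not $\mu$.*

**Corollary 2.2:** *Under (S1) and (S2), $\mathcal R_\mu\ge c\log\log\mu/\log\mu$. If (S3) also holds, there is a selector with $\hat t/t_\mu\to1$ in probability for every $s\in\mathcal S$ if and only if*
$$\int\frac{\log s_0(\omega)}{1+\omega^2}\,d\omega=-\infty. \tag{2.1}$$

Condition (2.1) is Krein's criterion for $Z$ to be determined by its past; see Dym and McKean (1976). The proof shows that $J_\mu$ acts as an effective length of observation. The optimal selector reconstructs $\Lambda$ on an interval of length proportional to $J_\mu$, almost all of which contains no data.

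It is classical that some parameters of a Gaussian process cannot be estimated from a bounded interval; see Ibragimov and Rozanov (1978), Stein (1999) and Zhang (2004). For polynomially decreasing spectra, the inconsistency in Corollary 2.2 is what that work would suggest. The use of logarithmic integrals in weighted approximation is also classical (Koosis 1988). Extrapolation of nonrandom functions from noisy values is studied by Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019). What is new here, to my knowledge, is the matching of upper and lower bounds at finite $\mu$, throughout the range from polynomial decay to bounded support.

Theorem 2.1 rests on three lemmas, whose proofs are in the appendix. The first bounds the contribution of low frequencies to any linear statistic whose coefficients are not too large.

**Lemma 2.3:** *Assume (S1) and fix $K>0$. Let $F(\omega)=\sum_jc_je^{i\omega x_j}$ be a finite sum, with complex $c_j$ and $|x_j|\le\tau$, such that*
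$$\int|F|^2s_0\le1,\qquad\sum_j|c_j|\le e^{KL}.$$
*Then, for large $L$, $|F(\omega)|^2\le C_KJ(L)$ whenever $|\omega|\le1$.*

**Lemma 2.4:** *Assume (S1), and that $s_0$ has a finite absolute moment of some positive order. Fix a bounded even function $\psi$ supported on $[-1,1]$. Let $P_\theta$ be the law of the data when $s=s_0+\theta\psi$. Then, for some $c>0$, the total variation distance between $P_\theta$ and $P_0$ is at most $1/2$ whenever $|\theta|\le cJ_\mu^{-1/2}$.*

**Lemma 2.5:** *Assume (S1), (S3) and (2.1), and let $L$ be large. For each $|x|\le cJ(L)$ and $p\in\{0,1,2\}$ there is a finite sum $F(\omega)=\sum_jc_je^{i\omega x_j}$, with real $c_j$ and $|x_j|\le\tau/2$, such that*
$$F(0)=1_{\{p=0\}},\qquad\sum_j|c_j|\le e^{L/10},\qquad\int|F(\omega)-(i\omega)^pe^{i\omega x}|^2s_0(\omega)\,d\omega\le CJ(L)^{-2}.$$
*The $x_j$ do not depend on $x$, and the $c_j$ are polynomials in $x$.*

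**Proof of Theorem 2.1:** *Lower bound.* Choose $\psi$ with $\int\psi=\int\omega^2\psi=0$ and $\int\omega^4\psi=1$. Take $\theta=cJ_\mu^{-1/2}$, with $c$ small enough that $s_0+\theta\psi\in\mathcal S$ and Lemma 2.4 applies. The perturbation leaves $\gamma_0$ and $\gamma_2$ unchanged, and so also the marginal distribution of $\Lambda(x)$. It adds $\theta$ to $\gamma_4$.

Since $J_\mu\le1+\log\mu$, the remainder in Lemma 1.1 is $o(\theta)$. The two values of $\log t_\mu$ therefore differ by some $\Delta\ge c\theta$. By Lemma 2.4, under one of the two laws, any selector has $|\log(\hat t/t_\mu)|\ge\Delta/2$ with probability at least $1/4$.

*Upper bound.* If (2.1) fails, then $J_\mu$ is bounded and there is nothing to prove. So assume (2.1). Fix for now a number $L$ with $L\le\log\mu\le8L$, and write $J=J(L)$. Note that $J\ge J_\mu/8$.

Let $U=\log\Lambda=m+Z$, where $m=\log\mu-\gamma_0/2$. With $w=e^{-L/3}$, let $N_x$ be the number of data points in $[x-w,x+w]$, and put
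$$\hat U(x)=\log\{\max(1,N_x)/2w\},\qquad|x|\le\tau/2.$$
A Poisson variable $N$ with mean $r>0$ satisfies $E\log^2\{\max(1,N)/r\}\le C/r$. For $r\ge1$ this follows by treating the event $N<r/2$ separately, and for $r<1$ it follows from $\log^2r\le C/r$. In our case $r=\int_{x-w}^{x+w}\Lambda$. Jensen's inequality gives $E(1/r)\le C/(w\mu)$, and $|\log(r/2w)-U(x)|\le\int_{x-w}^{x+w}|Z'|$. Hence
$$E\{\hat U(x)-U(x)\}^2\le Ce^{-2L/3}.$$

Using the coefficients of Lemma 2.5, define $\hat U_p(x)=\sum_jc_j\hat U(x_j)$. The condition on $F(0)$ removes $m$ from the error. So, for $|x|\le cJ$,
$$E\{\hat U_p(x)-U^{(p)}(x)\}^2\le CJ^{-2}+Ce^{L/5-2L/3}\le CJ^{-2}. \tag{2.2}$$
Let $\langle\cdot\rangle$ denote the average over $|x|\le cJ$, and set
$$\hat m=\langle\hat U_0\rangle,\quad\hat\gamma_0=\langle(\hat U_0-\hat m)^2\rangle,\quad\hat\gamma_2=\langle\hat U_1^2\rangle,\quad\hat\gamma_4=\langle\hat U_2^2\rangle. \tag{2.3}$$
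Define $\hat t$ by substituting these in (1.2), with $\exp(\hat m+\hat\gamma_0/2)$ in place of $\mu$.

By (2.2) and the Cauchy–Schwarz inequality, the statistics (2.3) differ by $O(1/J)$ in mean from the same averages formed with $U,U',U''$. The latter have mean squared errors $O(1/J)$, because
$$\operatorname{var}\langle Z\rangle\le CJ^{-1}\sup s,\qquad\operatorname{var}\langle(Z^{(p)})^2\rangle\le CJ^{-1}\int\omega^{4p}s^2.$$
Now $\log t^*$ is uniformly Lipschitz in $(m,\gamma_0,\gamma_2,\gamma_4)$ near the true values, and $\min(1,y^2)\le|y|$. With Lemma 1.1, this gives risk $O(1/J_\mu)$.

Finally, let $L$ be the largest power of two not exceeding $\frac12\log n$, and define $\hat t$ arbitrarily when $n$ is too small for the construction. Since $En=2\tau\mu$ and $E(n+1)^{-1}\le C/\mu$, we have $\mu^{1/2}\le n\le\mu^2$ with probability $1-O(\mu^{-1/2})$. On this event $L$ is one of at most four fixed numbers satisfying $L\le\log\mu\le8L$. Adding the corresponding risks completes the proof. ∎

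**Proof of Corollary 2.2:** For $\omega\ge1$ we have $h(\omega)\le h(1)(1+\log\omega)$. Thus $J(L)\le1+2h(1)$, which gives the first claim. Under (2.1), $J_\mu\to\infty$ by Fatou's lemma. Otherwise $J_\mu$ is bounded, and the two spectral densities in the lower bound can be chosen independently of $\mu$. ∎

## 3. Particular Covariances

Table 1 follows by evaluating $J_\mu$. The case $\alpha=1$ is the Cauchy covariance, proportional to $(1+u^2)^{-1}$, and $\alpha=2$ is the squared exponential.

**Table 1**

| $s_0(\omega)$ | Best order of relative error, $J_\mu^{-1/2}$ |
|---|---|
| Matérn, $(1+\omega^2)^{-\kappa-1/2}$, $\kappa>2$ | $1$ |
| $\exp(-\lvert\omega\rvert^\alpha)$, $0<\alpha<1$ | $1$ |
| $\exp(-\lvert\omega\rvert)$ | $(\log\log\mu)^{-1/2}$ |
| $\exp(-\lvert\omega\rvert^\alpha)$, $\alpha>1$ | $(\log\log\mu/\log\mu)^{(\alpha-1)/(2\alpha)}$ |
| bounded support | $(\log\log\mu/\log\mu)^{1/2}$ |

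Assumption (S2) excludes the rougher Matérn models, such as the exponential covariance. One might hope to do better there, since the bias then comes from short range oscillations, of which a fixed interval contains many. The next result shows that consistency is still impossible.

**Theorem 3.1:** *Assume (S1) and $s_0(\omega)\sim c_0|\omega|^{-1-2\kappa}$ as $|\omega|\to\infty$, with $c_0>0$ and $0<\kappa\le2$. Then $\mathcal S$ has two members such that no selector satisfies $\hat t/t_\mu\to1$ in probability at both, even if $\mu$ is known.*

For the squared exponential covariance, the effective length of observation can be found exactly. This gives an analog of the bound of Fan and Marron (1992). Take $s_0=\sigma^2\varphi$, where $\varphi$ is the standard normal density. Define $\mathcal R'_\mu(B)$ in the same way as $\mathcal R_\mu$, except that the mean intensity is also unknown and ranges over $[\mu/B,B\mu]$. Put
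$$T_\mu=2\left(\frac{\log\mu}{\log\log\mu}\right)^{1/2},\qquad g(\omega)=\frac32+\frac{\omega^4+6\sigma^2\omega^2}{3\sigma^2(1+\sigma^2)}.$$

**Theorem 3.2:** *For $s_0=\sigma^2\varphi$,*
$$\lim_{B\downarrow1}\liminf_{\mu\to\infty}T_\mu\mathcal R'_\mu(B)=\lim_{B\downarrow1}\limsup_{\mu\to\infty}T_\mu\mathcal R'_\mu(B)=\frac1{25}\Big\{2\pi s_0(0)+4\pi\int g^2s_0^2\Big\}.$$

Note that the answer depends on neither the kernel nor the actual length $2\tau$ of the interval. Both theorems are proved in the appendix.

## 4. What Cross-Validation Estimates

Fix a closed interval $I\subset(-\tau,\tau)$ of positive length. Up to a factor free of $t$, the boundary adjusted criterion in Section 5 of Diggle and Marron (1987) is
$$M(t)=\int_I\hat\lambda_t^2-2\sum_{i\ne j}\delta_t(X_i-X_j)1_I(X_j).$$
Write $\Lambda_0=\Lambda/\mu$, and hold $Z$ fixed as $\mu$ increases.

**Theorem 4.1:** *Assume (S1), (S2) and $s\in\mathcal S$. Let $\delta$ be Lipschitz on the line, or uniform. Fix $K>1$, and let $\hat t_M$ minimize $M$ over $[t_\mu/K,Kt_\mu]$. Then $\hat t_M/t_\mu$ converges in probability to the point of $[1/K,K]$ nearest to*
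$$\rho=\Big\{\nu_0^{(4)}(0)\int_I\Lambda_0\Big/\int_I(\Lambda_0'')^2\Big\}^{1/5}.$$
*Moreover $P(\rho>y)>0$ for every $y$. Hence a minimizer of $M$, over this or any larger range, is not consistent for $t_\mu$.*

The proof is in the appendix. To first order, $\rho t_\mu$ is the best bandwidth for the realized curve on $I$. Thus the common selector of the equivalence theorem estimates the target of density estimation, and not that of the Cox process argument.

This is an advantage when the aim is to recover the curve at hand. The lower bounds matter when the bandwidth is meant to describe the process, for example when it is to be used on another realization.

## Appendix

**Proof of Lemma 1.1:** By (S2), $\nu_0^{(4)}$ is Hölder continuous of order $\varepsilon$, uniformly over $\mathcal S$. Also $\nu_0^{(4)}(0)=e^{\gamma_0}(\gamma_4+3\gamma_2^2)$. The function $\delta*\delta-2\delta$ has second moment $0$ and fourth moment $6v^2$, so
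$$b^2(t)=\tfrac14v^2\nu_0^{(4)}(0)t^4+O(t^{4+\varepsilon}).$$
Expanding the exponential shows that the spectral measure of $\nu_0$ dominates $s(\omega)\,d\omega$. So, with $\hat\delta$ the Fourier transform of $\delta$,
$$b^2(t)\ge\int_{-1}^1\{1-\hat\delta(t\omega)\}^2s(\omega)\,d\omega\ge ct^4,\qquad0<t\le\tau.$$
It follows that $t_\mu$ is of exact order $\mu^{-1/5}$. In this range (1.1) is proportional to
$$\{4t^*/t+(t/t^*)^4\}\{1+O(\mu^{-\varepsilon/5})\}.$$
The first factor has a unique, nondegenerate minimum at $t^*$, and the lemma follows. ∎

**Notation for Lemmas 2.3 and 2.5:** Write $J=J(L)$, and let
$$a=\inf\{\omega\ge2:Q(\omega)\ge h(\omega)\},\qquad H=h(a).$$
Here $a$ is finite because $Q\to\infty$ and $h\le L$. We have
$$H\log(e+L/a)=L,\qquad L/\log(e+L)\le H\le L. \tag{A.1}$$
Both $Q$ and $h$ are nondecreasing. So for large $L$ we have $Q\le H$ on $[0,a)$, $Q\le h$ on $[1,a)$, and $Q\ge H$ on $(a,\infty)$. For $\omega\ge a$ we also have $H\le h(\omega)\le H\{1+\log(\omega/a)\}$. Therefore
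$$\frac J2\ \le\ 1+\int_1^a\frac{Q(\omega)}{\omega^2}\,d\omega+\frac Ha\ =\ 1+\int_1^\infty\frac{\min\{Q(\omega),H\}}{\omega^2}\,d\omega\ \le\ J. \tag{A.2}$$
In particular $J\le2(1+H)$.

**Proof of Lemma 2.3:** Suppose $\Psi\ge0$ satisfies $\int|F|^2e^{-\Psi}\le C$. Let $P\Psi(z)$ be its Poisson integral at $z=x+iy$, $y\ne0$. The functions $F(z)e^{\pm i\tau z}$ are bounded and analytic in the upper and lower half planes respectively. Hence
$$\log|F(z)|^2\le2\tau|y|+P(\log|F|^2)(z).$$
Apply Jensen's inequality to $P\{\log(|F|^2e^{-\Psi})\}$, and bound the Poisson kernel by $1/(\pi|y|)$. This gives
$$\log|F(z)|^2\le2\tau|y|+\log(C/|y|)+P\Psi(z).$$
Now average over a circle of radius $r\le1$ about a real point $x_0$. By subharmonicity,
$$\log|F(x_0)|^2\le C+\log(1/r)+\sup_{|z-x_0|=r,\ y\ne0}P\Psi(z). \tag{A.3}$$

We first show that
$$\log|F(\omega)|^2\le CH\{1+\log(|\omega|/a)\},\qquad|\omega|\ge a. \tag{A.4}$$
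If $a>L$, then $H\ge cL$, and (A.4) follows from $|F|\le e^{KL}$. So suppose $a\le L$. Apply (A.3) with
$$\Psi=\min(Q,2KL)+\log(1+\omega^2),\qquad r=1/L,\qquad|x_0|\le a/2.$$
On the circle, the Poisson mass of $\{|\omega|\ge a\}$ is $O(1/L)$, so $P\Psi\le H+C\log L$. By (A.1), it follows that $\log|F|^2\le CH$ on $[-a/2,a/2]$.

Let $\Gamma(z)=\log|\zeta+\sqrt{\zeta^2-1}|$, with $\zeta=2z/a$, be the Green function of the complement of this segment. On the ellipse $\Gamma=\log(e+L/a)=L/H$ we have $|z|\le2L$, and so
$$\log|F(z)|^2\le(2K+4\tau)L=(2K+4\tau)H\,\Gamma(z).$$
The maximum principle gives $\log|F|^2\le CH(1+\Gamma)$ inside the ellipse. At real points outside it, the same bound follows from $|F|\le e^{KL}$. Since $\Gamma(\omega)\le\log(4|\omega|/a)$ for real $|\omega|\ge a$, this proves (A.4).

Now apply (A.3) again. Take $\Psi=Q$ on $|\omega|<a$. Elsewhere take $\Psi$ to be the right side of (A.4) plus $\log(1+\omega^2)$. By (A.2), $\int_2^\infty\Psi(\omega)\omega^{-2}\,d\omega\le CJ$. With $r=1/(2J)$ and $|x_0|\le1$, we get $P\Psi\le Q(2)+CrJ\le C$ on the circle. Hence $|F(x_0)|^2\le CJ$. ∎

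**Proof of Lemma 2.4:** For some $\beta>0$ we have $E\{Z(x)-Z(y)\}^2\le C|x-y|^{2\beta}$, uniformly for small $\theta$. Divide $[-\tau,\tau]$ into $N=\lceil\mu^{2/\beta}\rceil$ equal cells with midpoints $x_j$. Put
$$V_j=Z(x_j)-\gamma_0/2+\mu^{-2}\xi_j,$$
where the $\xi_j$ are independent standard normal variables. Let $\tilde\Lambda=\mu e^{V_j}$ on cell $j$.

By the Cauchy–Schwarz inequality, $E\int|\Lambda-\tilde\Lambda|\le C/\mu$. Poisson processes with these two intensities can be coupled to agree except with probability at most $\int|\Lambda-\tilde\Lambda|$. The second process is generated from $V$ by a rule not involving $\theta$. So it suffices to show that the two laws of $V$ are within $1/4$ in total variation.

Let $\Sigma$ be the covariance matrix of $V$ at $\theta=0$. If $F$ has coefficient vector $\mathbf c$, then
$$\mathbf c^*\Sigma\mathbf c=\int|F|^2s_0+\mu^{-4}\sum_j|c_j|^2.$$
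Let $F_1,\dots,F_N$ correspond to a real basis which is orthonormal for this form. Every complex combination of unit norm has $\sum|c_j|\le\mu^2\sqrt N$. Lemma 2.3 applies to all such combinations, so
$$\sum_k|F_k(\omega)|^2\le CJ_\mu,\qquad|\omega|\le1. \tag{A.5}$$

In this basis the covariance of $V$ is the identity plus $\theta A$, where $A_{kl}=\int F_k\bar F_l\psi$. The functions $F_l\sqrt{s_0}$ have Gram matrix bounded by the identity. Bessel's inequality and (A.5) therefore give
$$\sum_{k,l}|A_{kl}|^2\le\sum_k\int_{-1}^1|F_k|^2\psi^2/s_0\le CJ_\mu.$$
The change in the mean has squared length $(\frac12\theta\int\psi)^2\sum_k|F_k(0)|^2\le C\theta^2J_\mu$. When $\theta^2J_\mu$ is small, the Kullback–Leibler divergence between the two normal laws is thus at most $C\theta^2J_\mu$. Pinsker's inequality finishes the proof. ∎

**Proof of Lemma 2.5:** The idea is to move from $0$ to $x$ by a succession of Taylor steps whose orders are powers of two.

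Under (2.1), $J\to\infty$, and (S3) forces $Q(\omega)/\sqrt\omega$ to be eventually nondecreasing. In particular, $e^{-Q/4}$ has moments of all orders. Let $q(y)=\inf\{\omega\ge0:Q(\omega)\ge y\}$. For large $y$,
$$q(y')\le2(y'/y)^2q(y),\qquad y'\ge y. \tag{A.6}$$
If $Q$ is everywhere finite, this follows from the monotonicity just noted. Otherwise it holds because $q$ increases to a finite positive limit.

Let $A\ge8$ be a constant, to be chosen below. Let $\mathcal D$ be the set of powers of two in $[2\log J,\ H/A]$. Call its least element $d_0$, and put $q_d=q(Ad)$. The last integral in (A.2) equals $\int_0^Hdy/\max\{1,q(y)\}$. Since $d_0\le4\log J$,
$$\sum_{d\in\mathcal D}\frac d{q_d}\ \ge\ \frac1A\int_{Ad_0}^H\frac{dy}{q(y)}\ \ge\ \frac{J}{3A}.$$
So for $|x|\le J/(3e^2A)$ we can write $x=\sum_du_d$, with $u_d$ proportional to $x$ and $|u_d|\le d/(e^2q_d)$. Define
$$P(\omega)=\prod_{d\in\mathcal D}\ \sum_{k<d}\frac{(i\omega u_d)^k}{k!}.$$
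For real $\omega$, the factor with index $d$ differs from $e^{i\omega u_d}$ by at most $|\omega u_d|^d/d!\le\{|\omega|/(eq_d)\}^d$. Hence
$$|P(\omega)-e^{i\omega x}|\le G(|\omega|)-1,\qquad G(\omega)=\prod_{d\in\mathcal D}\{1+e^{-d}(\omega/q_d)^d\}.$$

For $0\le\omega\le q_{d_0}$ we have $G(\omega)-1\le Ce^{-d_0}\le CJ^{-2}$. Next let $\omega>q_{d_0}$ with $y=Q(\omega)<\infty$. Then $\omega\le q(2y)$, and $q_d<\omega$ implies $d\le y/A$. By (A.6),
$$\log G(\omega)\le C+\sum_{d\in\mathcal D,\ d\le y/A}d\,\log\{8(y/Ad)^2\}\le C+C_1y/A,$$
where $C_1$ is an absolute constant. Take $A\ge4C_1$. Since $y\ge Ad_0\ge16\log J$, we obtain
$$G(\omega)^2e^{-y}\le Ce^{-y/2}\le CJ^{-4}e^{-y/4}.$$
Combining the two ranges,
$$\int(1+\omega^4)\{G(|\omega|)-1\}^2s_0(\omega)\,d\omega\le CJ^{-4}. \tag{A.7}$$

Now replace derivatives by differences. Put
$$\eta=\tau/H,\qquad\tilde\omega=\sin(\eta\omega)/\eta,\qquad F(\omega)=(i\tilde\omega)^pP(\tilde\omega).$$
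Since $i\tilde\omega=(e^{i\eta\omega}-e^{-i\eta\omega})/2\eta$, this is an exponential sum with real coefficients. Its nodes satisfy $|x_j|\le(2H/A+2)\eta\le\tau/2$, and $F(0)=1_{\{p=0\}}$. Because $|\tilde\omega|\le|\omega|$ and $|\tilde\omega-\omega|\le\eta^2|\omega|^3$,
$$|F(\omega)-(i\omega)^pe^{i\omega x}|\le|\omega|^p\{G(|\omega|)-1\}+C(1+|x|)\eta^2(1+|\omega|^5).$$
Here $(1+|x|)\eta^2\le CJ/H^2\le C/J$. With (A.7), this gives the required integral bound.

It remains to bound the coefficients. In the factor with index $d$, their absolute values sum to at most
$$\sum_{k<d}\frac{(|u_d|/\eta)^k}{k!}\le e^d\max\{1,(\eta q_d)^{-1}\}^d.$$
By (A.6), $a\le q(2H)\le8(H/Ad)^2q_d$. Hence $(\eta q_d)^{-1}\le8(L/\tau a)(H/Ad)^2$. Summing logarithms over $\mathcal D$ and using (A.1),
$$\log\sum_j|c_j|\le C\log L+C_2(H/A)\log(e+L/a)=C\log L+C_2L/A,$$
where $C_2$ depends only on $\tau$. Taking $A\ge20C_2$ completes the proof. ∎

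**Proof of Theorem 3.1:** Here $J_\mu$ is bounded. So Lemma 2.4 applies with $\psi=1_{[-1,1]}$ and a small fixed $\theta>0$. For either spectral density, expanding the exponential in (1.1) gives
$$b^2(t)=e^{\gamma_0}\int\{1-\hat\delta(t\omega)\}^2s(\omega)\,d\omega+O\Big(\Big\{\int\min(1,t^2\omega^2)s(\omega)\,d\omega\Big\}^2\Big).$$
As $t\to0$, the first integral is asymptotic to $c_1t^{2\kappa}$ if $\kappa<2$, and to $c_1t^4\log(1/t)$ if $\kappa=2$. The constant $c_1>0$ is the same for both densities, since $\psi$ contributes $O(t^4)$. The remainder is $O(t^{4\kappa})$, $O(t^4\log^2t)$ or $O(t^4)$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. It is negligible in each case.

Thus $b^2$ is regularly varying with index $2\kappa$, and the perturbation multiplies it by $e^{2\theta}+o(1)$. Since $b^2$ is positive and continuous on $(0,\tau]$, both minimizers tend to zero. Their ratio therefore tends to $e^{-2\theta/(2\kappa+1)}\ne1$. By Lemma 2.4, no selector is consistent at both. ∎

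**Proof of Theorem 3.2:** Write $D=\log\mu/\log\log\mu$ and $W=2\pi s_0(0)+4\pi\int g^2s_0^2$. Fix $0<\varepsilon<1/4$. In this proof let $U=\log(\Lambda/\mu)=m+Z$, so that $m$ is bounded. By (1.2),
$$-5\log t^*=m+\tfrac32\gamma_0+\log(\gamma_4+3\gamma_2^2)+\text{a known constant}. \tag{A.8}$$
At $s_0$, the differential of the right side is $dm+\int g\,ds$.

We use two facts. First, $\gamma_{2k}\le C2^kk!$. So the Taylor polynomial of $U$ at $0$ of degree $k-1$ has, at each point of $[-\tau,\tau]$, a root mean squared error at most $C^k/\sqrt{k!}$. If $k\sim yD$, then $k!=\mu^{y+o(1)}$ and $C^k=\mu^{o(1)}$.

Second, let $H_j$ be the orthonormal polynomials for $\varphi$. By Szegő (1975, Section 8.22), uniformly on compact sets,
$$H_j(\omega)\sqrt{\varphi(\omega)}=\pi^{-1/2}j^{-1/4}\{\cos(\omega\sqrt{j+1/2}-j\pi/2)+o(1)\}.$$
Adding the squares in consecutive pairs gives, again uniformly on compact sets,
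$$\varphi(\omega)\sum_{j<k}H_j(\omega)^2\sim\sqrt k/\pi. \tag{A.9}$$

*Lower bound.* Take $k=\lceil(1+\varepsilon)D\rceil$, and define $\tilde\Lambda$ by replacing $U$ with its Taylor polynomial of degree $k-1$. Then
$$E\int(\Lambda^{1/2}-\tilde\Lambda^{1/2})^2\le\mu^{-\varepsilon+o(1)}.$$
The integral bounds the squared Hellinger distance between the two Poisson laws. The loss is bounded, so at a cost $o(1/T_\mu)$ it is enough to treat selectors based on $U(0),\dots,U^{(k-1)}(0)$.

Consider the submodel $m=-\sigma^2/2+\beta\theta$, $s=s_0(1+\theta u)$, $|\theta|\le\theta_0$, where $u$ is even, bounded and compactly supported. Repeat the calculation in Lemma 2.4, using the basis $F_j=i^jH_j/\sigma$. It bounds the Fisher information for $\theta$ by $(1-\theta_0\sup|u|)^{-2}$ times
$$\frac{\beta^2}{\sigma^2}\sum_{j<k}H_j(0)^2+\frac12\int u^2\varphi\sum_{j<k}H_j^2\ \sim\ 2\sqrt k\Big\{\frac{\beta^2}{2\pi s_0(0)}+\frac1{4\pi}\int u^2\Big\},$$
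where (A.9) has been used.

For small $\theta_0$, projecting $\log\hat t$ onto the range of the target makes the truncation in the loss inactive. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the squared prior mean of the derivative of the target, divided by the sum of the mean Fisher information and the information of the prior. Apply it with a fixed smooth prior of finite information, vanishing at $\pm\theta_0$. Letting $\mu\to\infty$, and then $\theta_0\to0$ and $\varepsilon\to0$, gives
$$\liminf T_\mu\mathcal R'_\mu(B)\ge\frac{(\beta+\int gus_0)^2}{25\,\{\beta^2/(2\pi s_0(0))+(4\pi)^{-1}\int u^2\}}.$$
Take $\beta=2\pi s_0(0)$, and let $u$ run through truncations of $4\pi gs_0$. The right side tends to $W/25$.

*Upper bound.* Now take $k=\lfloor(1-\varepsilon)D\rfloor$ and $|x|\le(1-\varepsilon)\sqrt k$. We have
$$e^{i\omega x}=\sum_ja_jH_j(\omega),\qquad a_j=e^{-x^2/2}(ix)^j/\sqrt{j!}.$$
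The $|a_j|^2$ are Poisson probabilities with mean $x^2$. Let $P_x$ be the sum over $j<k$. The Poisson tail bound, the three term recurrence for $H_j$, and $|H_j(0)|\le1$ give
$$|P_x(0)-1|+\int(1+\omega^4)|P_x(\omega)-e^{i\omega x}|^2\varphi(\omega)\,d\omega\le Ce^{-ck}.$$
So for $p\le2$, the combination of derivatives of $U$ at $0$ which corresponds to $(i\omega)^pP_x(\omega)$ predicts $U^{(p)}(x)$ with mean squared error $O(e^{-ck})$.

For $j=l+2r$, the coefficient of $\omega^l$ in $H_j$ has modulus $\sqrt{j!}/(l!\,r!\,2^r)\le3^{j/2}/\sqrt{l!}$. Hence its coefficient in $P_x$ has modulus at most $C^k/\sqrt{l!}$.

To estimate the derivatives, take $2k+1$ equally spaced nodes spanning $[-\tau/2,\tau/2]$. At each node use the logarithm of a kernel estimate of $\Lambda/\mu$, with a kernel of large fixed order $r$. The process $\Lambda/\mu$ has mean square derivatives of all orders, so the kernel estimate can be given mean squared error $O(\mu^{-2r/(2r+1)})$. Choose $r$ large, and use Chebyshev's inequality and the normal tail of $U$. With probability $1-O(\mu^{-c})$, all the estimates are then within $e_0=\mu^{-1/2+\varepsilon/4}$ of the Taylor polynomial of $U$ of degree $2k$.

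Interpolate these values. By Lagrange's formula, each Taylor coefficient is recovered with error at most $C^ke_0$. The resulting error in the predictions is at most
$$C^k\sqrt{k!}\,e_0=\mu^{-\varepsilon/4+o(1)}.$$

Form (2.3) by averaging over the interval of length $T'=2(1-\varepsilon)\sqrt k$, and substitute in (A.8). As in Theorem 2.1, replacing the predictions by the true $U^{(p)}$ changes the risk by $o(1/T_\mu)$. The errors of the resulting averages are quadratic in Gaussian variables, so their fourth moments are $O(T_\mu^{-2})$. We may therefore linearize (A.8). The linear term is
$$\langle Z\rangle+\sum_{p=0}^2g_p\big\langle(Z^{(p)})^2-\gamma_{2p}\big\rangle,$$
where $g_p$ is the partial derivative of (A.8) with respect to $\gamma_{2p}$.

The two parts are uncorrelated. The first has variance at most $2\pi Bs_0(0)/T'$. Writing $\operatorname{sinc}y=y^{-1}\sin y$, the second has variance
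$$2\iint\Big\{\sum_pg_p(\omega\omega')^p\Big\}^2\operatorname{sinc}^2\{T'(\omega-\omega')/2\}\,s(\omega)s(\omega')\,d\omega\,d\omega'.$$
Uniformly over $\mathcal S$, this is at most
$$\frac{4\pi B^2+o(1)}{T'}\int\Big(\sum_pg_p\omega^{2p}\Big)^2s_0^2.$$
As $B\downarrow1$, the $g_p$ tend to the coefficients of $g$. Letting $\varepsilon\to0$ gives the upper bound $W/25$. ∎

**Proof of Theorem 4.1:** Condition on $Z$, which by (S2) has twice continuously differentiable paths. Write
$$M(t)=\sum_i\int_I\delta_t(z-X_i)^2\,dz+\sum_{i\ne j}k_t(X_i,X_j),$$
$$k_t(x,y)=\int_I\delta_t(z-x)\delta_t(z-y)\,dz-\delta_t(x-y)\{1_I(x)+1_I(y)\}.$$
Compare the first sum with the counts in intervals slightly smaller and slightly larger than $I$. This shows that it equals $\mu Rt^{-1}\{\int_I\Lambda_0+o_p(1)\}$, uniformly in the stated range of $t$.

Put $\beta_t=\delta_t*\Lambda_0-\Lambda_0$, and let $\tilde N$ be the counting measure of the data minus $\Lambda(x)\,dx$. The second sum, divided by $\mu^2$, equals
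$$\int_I\beta_t^2+\frac2\mu\int\{\delta_t*(1_I\beta_t)-1_I\beta_t\}\,d\tilde N+\frac1{\mu^2}\iint_{x\ne y}k_t\,d\tilde N\,d\tilde N,$$
plus terms free of $t$. The two stochastic terms have standard deviations $O(t^2\mu^{-1/2})$ and $O(\mu^{-1}t^{-1/2})$, and both of these are $O(\mu^{-9/10})$. For Lipschitz $\delta$ the same bounds hold after applying $t\,\partial/\partial t$. Integrating the derivatives shows that both terms are uniformly $O_p(\mu^{-9/10})$.

For uniform $\delta$, this argument covers everything except the term $-(2t\mu^2)^{-1}Y(t)$, where
$$Y(t)=\iint_{0<|x-y|\le t}\{1_I(x)+1_I(y)\}\,d\tilde N\,d\tilde N.$$
The process $Y$ has orthogonal increments and variance $O(\mu^2t)$. By the Rademacher–Menshov inequality, its maximum modulus on a grid of spacing $\mu^{-2}$ is $O_p(\mu t_\mu^{1/2}\log\mu)$. Also, $Y$ is an increasing function plus a function with Lipschitz constant $O_p(\mu^2)$. So the same bound holds between grid points, and this term is uniformly $o_p(\mu^{-4/5})$.

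In both cases, apart from terms free of $t$,
$$\mu^{-2}M(t)=\frac R{\mu t}\int_I\Lambda_0+\frac{v^2t^4}4\int_I(\Lambda_0'')^2+o_p(\mu^{-4/5}),$$
uniformly in $t$. With Lemma 1.1, this gives the stated limit.

Finally, a centered Gaussian measure on $C^2[-\tau,\tau]$ gives positive mass to every ball about zero. On a sufficiently small ball, $\rho$ exceeds any given $y$. ∎
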